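# A Transfer Law for Entropy Drift at Held-Out Prefixes in RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning with verifiable rewards (RLVR), truncated or tempered sampling makes a constant advantage shift move entropy in a known direction. This sign law is proved for a prefix with its own logits, but it is observed on held-out prompts, where that model predicts no change. We ask when the sign carries over to a prefix that received no update. We prove that it does, at first order and in expectation, whenever the logits of the two prefixes are independent noisy readings of one token ranking, with monotone likelihood ratios. The result holds for every vocabulary size, every noise level, and every sampler sharper or flatter than the policy, including top-$k$, top-$p$, min-$p$, and temperature. It yields a held-out sign law for Gaussian linear heads on nonnegatively correlated features and for infinitely wide ReLU networks. The proof places the drift and the negative entropy gradient in one orthant of the Helmert basis and shows, by an inequality on three tokens, that noise keeps their means there. The likelihood-ratio condition is necessary for finite noise channels, and independent symmetric noise without it can reverse the sign. Between weakly correlated prefixes, the drift is the product of a *surprisal gap* at the updated prefix and a varentropy at the held-out one. Cancelling the drift at the visited prefixes therefore need not cancel it elsewhere.

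## 1 Introduction

An RLVR update is computed on a tiny fraction of all prefixes and changes the policy at all of them. This matters for entropy. In the runs of Li (2026), a response's own update accounts for under 2% of the entropy change at its prefixes, and held-out responses sharpen about 90% as much as trained ones.

The available sign statements mostly concern the small part. Wang, Steeves & Liu (2026) prove that when rollouts come from a sampler sharper than the policy, a positive advantage shift lowers entropy and a negative shift raises it. Their proof gives each prefix separate logits. Their experiments measure entropy on held-out prompts and find the predicted sign at 2B and 9B, with at most 6% of the effect left under exact sampling. In the model of the proof, the measured quantity is zero.

Shared parameters explain why it is nonzero (Ren & Sutherland, 2025; Li, 2026), but they do not explain its sign. Two prefixes usually favor different tokens, and promoting the favorite of one can flatten the other. We are not aware of a result that signs this effect for general samplers.

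We show that a common ranking of the tokens is enough, however much noise hides it (Theorem 1). In a network with a Gaussian head, any positive correlation between the features of two prefixes supplies such a ranking. Every such pair then contributes to the expected drift with the same sign (Theorem 2). The results are theoretical, and we report no new experiments. Our contributions are:

- A transfer law for every sharper or flatter sampler, with its noise condition shown to be necessary for finite channels (Sections 3.2 and 4).
- Held-out sign laws for random networks: in expectation, with high probability, and along a whole run in a model with shared class logits (Section 3.3).
- The size of the transferred drift at weak coupling, with an explicit error bound (Section 3.4).

## 2 Setup

**Policies and samplers.** A prefix has logits $z\in\mathbb R^V$ with $V\ge2$, policy $\pi=\mathrm{softmax}(z)$, and entropy $H(z)$. A sampler is a measurable map from $z$ to a distribution $\mu(z)$. We take it to be symmetric: relabeling the tokens relabels $\mu$, so ties are broken uniformly at random.

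Following Wang, Steeves & Liu (2026), the sampler is *sharper* if $\mu_v/\pi_v\ge\mu_w/\pi_w$ whenever $\pi_v>\pi_w$, and *flatter* if the ratios are ordered the other way. Top-$k$, top-$p$, min-$p$, temperatures below one, and their compositions are sharper. Temperatures above one are flatter.

**The mismatch drift.** Let a token $a\sim\mu$ receive a constant advantage $c$. The gradient of $c\log\pi_a$ with respect to the logits has mean $c\,d(z)$, where
$$d(z)=\mu(z)-\pi(z).$$

**Sources and targets.** We call the updated prefix the *source*. The prefix where entropy is read is the *target*, and its quantities carry primes. Let $J$ and $J'$ be the Jacobians of the two logit vectors with respect to the parameters. The expected gradient step of size $\eta$ moves $z'$ by $\eta cKd(z)$ at first order, with $K=J'J^\top$. Training the matrix $W$ of a linear head $z=b+Wh$ gives $K=\langle h,h'\rangle I$.

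Except in Proposition 1(ii), the prefixes and their features are fixed and do not depend on the random weights.

## 3 A Transfer Law for Mismatch Drift

### 3.1 Entropy change at a second position

The entropy gradient is $\nabla H=-u$, with $u_v=\pi_v(\log\pi_v+H)$. The first-order change of the target's entropy is therefore
$$D'=-\eta c\,\langle u(z'),K\,d(z)\rangle. \tag{1}$$
For a scalar kernel $K=\Theta I$ this becomes
$$D'=-\eta c\,\Theta\,\delta(z',z),\qquad \delta(z',z):=\langle u(z'),d(z)\rangle. \tag{2}$$
We call $\delta(z',z)$ the *cross gap*. Its diagonal value $\delta(z,z)$ is the sharpness gap of Wang, Steeves & Liu (2026).

Neither vector in (2) is monotone in token probability. For example, greedy sampling from $\pi=(0.7,0.2,0.1)$ gives $d=(0.3,-0.2,-0.1)$. Correlation inequalities for monotone functions therefore do not apply directly.

### 3.2 The sign of the cross gap

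**Definition 1.** A random logit vector is *ranked* by the order $1,\dots,V$ if its coordinates are independent and have densities $p_1,\dots,p_V$, with respect to a common $\sigma$-finite measure, such that
$$p_i(x)\,p_j(y)\ \ge\ p_i(y)\,p_j(x)\qquad\text{for all } i<j,\ x\ge y. \tag{3}$$
Ranking by any other order is defined by relabeling.

Condition (3) is the likelihood-ratio order. A deterministic nonincreasing vector $m$ is ranked. So is $m+\xi$ when the $\xi_v$ are i.i.d. with a log-concave density, such as Gaussian, Laplace, Gumbel, or uniform noise of any scale. Two vectors ranked by the same order can have different top tokens in almost all draws.

**Theorem 1 (Transfer law).** *Let $z$ and $z'$ be independent and ranked by the same order. Then $\mathbb E\,\delta(z',z)\ge0$ for every sharper sampler, and $\mathbb E\,\delta(z',z)\le0$ for every flatter sampler.*

*The inequalities are strict if $\mu(z)\ne\pi(z)$ with positive probability and $z=m+\tau\xi$, $z'=m'+\tau'\xi'$, where $m,m'$ are strictly decreasing, $\tau,\tau'\ge0$, and $\xi,\xi'$ are standard Gaussian.*

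*Proof idea.* The Helmert vectors $\alpha_j=e_1+\dots+e_j-je_{j+1}$ form an orthogonal basis of the vectors with zero sum. By independence,
$$\mathbb E\,\delta(z',z)=\sum_{j=1}^{V-1}\frac{\langle\alpha_j,\mathbb E u(z')\rangle\,\langle\alpha_j,\mathbb E d(z)\rangle}{j(j+1)}. \tag{4}$$
For a sharper sampler, every factor is nonnegative. Both $u$ and $d$ are sums of flows from less probable to more probable tokens, in which each token sends at least as much to a higher token as to an intermediate one. That property involves only three tokens at a time. Summing over their six arrangements shows that it survives the expectation (Appendix A.1). $\square$

The deterministic case $z=z'$ gives back the sign of the sharpness gap. By conditioning, the theorem also holds when the order is random, provided that $z$ and $z'$ are independent and ranked by it given some latent variable.

### 3.3 From positions to networks

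For Gaussian logits, the latent variable is the component that the two prefixes share.

**Theorem 2 (Held-out sign law).** *Let $K=\Theta I$ with a constant $\Theta\ge0$, and fix $b\in\mathbb R^V$. Suppose the pairs $(z_v-b_v,\,z'_v-b_v)$ are i.i.d. centered Gaussian with covariance matrix $\Sigma$, where $\Sigma_{11},\Sigma_{22}>0$ and $\Sigma_{12}\ge0$. Let the sampler be sharper and let $c>0$.*

*(a) If $b=0$, then $\mathbb E[D'\mid z]\le0$ for every value of the source logits.*

*(b) If $\Sigma_{12}\le\min(\Sigma_{11},\Sigma_{22})$, then $\mathbb E D'\le0$ for every $b$.*

*In both cases $\mathbb E D'<0$ if $\Theta>0$, $\Sigma_{12}>0$, and $\mu\neq\pi$ on a set of logits of positive Lebesgue measure. Changing the sign of $c$, or using a flatter sampler, reverses the inequalities.*

**Linear heads.** Let $W$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries, in any dimension. Then $\Theta=\langle h,h'\rangle$ and $\Sigma_{12}=\sigma^2\Theta$, so part (a) needs only $\langle h,h'\rangle\ge0$. If the features also have equal norms, part (b) allows an arbitrary output bias, such as the log-frequencies of the tokens.

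**Wide networks.** Consider a fully connected ReLU network with centered Gaussian initialization, in the tangent-kernel parameterization, with all layers trained. In the infinite-width limit at initialization, its outputs are i.i.d. centered Gaussian processes and its tangent kernel is a deterministic scalar kernel times $I$ (Jacot et al., 2018, Proposition 1 and Theorem 1). The recursions for both kernels use only sums and products of nonnegative terms when the inputs have nonnegative inner products, as one-hot encodings do. Part (a) applies to this limit at every depth.

**Batches.** The first-order change is linear in the update. The expected drift of a probe set is therefore a sum of terms (2) over source–target pairs, and under Theorem 2 no two of them have opposite signs. Averaging over prefixes can also replace the average over networks, and in one model the sign persists throughout training.

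**Proposition 1 (Single networks and whole runs).** *Let the sampler be sharper and let $c\ne0$.*

*(i) Take $n$ sources and $n$ targets with features $\sqrt\rho\,h_0+\sqrt{1-\rho}\,f_i$, where $0<\rho<1$. Here $h_0,f_1,\dots,f_{2n}$ are unit vectors with $f_i\perp h_0$ and $|\langle f_i,f_j\rangle|\le\varepsilon\le1$ for $i\neq j$. Let $b$ and $Wh_0$ be arbitrary fixed vectors, and let $W$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries on $h_0^\perp$. Put $m=b+\sqrt\rho\,Wh_0$, $\tau^2=\sigma^2(1-\rho)$, and, for standard Gaussian $\xi$,*
$$\Gamma=\langle\mathbb E u(m+\tau\xi),\mathbb E d(m+\tau\xi)\rangle\ge0 .$$
*If $\bar D$ is the mean of $D'$ over all $n^2$ pairs, then*
$$\mathbb E\,\big|\bar D/(\eta c)+\rho\Gamma\big|\le9\log V\,\sqrt{\varepsilon+1/n}.$$

*(ii) Let each prefix in a class have logits $m+\xi$, where $m$ is shared and trained, and $\xi$ is fresh noise with i.i.d. log-concave coordinates. Held-out prefixes have logits $m+\xi'$, with a possibly different noise law of this kind. Along the expected flow*
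$$\dot m=\eta c\,n(t)\,\mathbb E d(m+\xi),$$
*from any start and for any visit rate $n(t)\ge0$, the held-out entropy $\mathbb E H(m+\xi')$ is nonincreasing if $c>0$ and nondecreasing if $c<0$.*

When $\Gamma>0$, part (i) and Markov's inequality show that a single network has the predicted sign with probability tending to one as $\varepsilon\to0$ and $n\to\infty$. The constant is not meant to be informative at language-model scale. In part (ii) the visit rate may depend on the policy. This accommodates autoregressive sampling, because reaching a prefix does not depend on that prefix's own noise.

### 3.4 What sets the size of the drift

At the source, the drift is proportional to the sharpness gap. At a weakly correlated target, a different statistic takes over.

**Definition 2.** The *surprisal gap* of a sampler at a prefix is
$$\gamma=\langle z,\mu-\pi\rangle=H-\mathbb E_{a\sim\mu}[-\log\pi_a].$$

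It measures how much less surprising the sampled token is than the policy expects. It is positive for every sharper $\mu\ne\pi$ (Appendix A.4).

**Proposition 2 (Weak coupling).** *Take a linear head with $b=0$ and i.i.d. $\mathcal N(0,\sigma^2)$ entries. Let the sources have orthonormal features $h_1,\dots,h_n$. Let the target have a unit feature $h'$, and put $\rho_i=\langle h_i,h'\rangle$ and $\tau^2=\sigma^2(1-\sum_i\rho_i^2)>0$.*

*Condition on the multiset of logits at each source, and give source $i$ an advantage $c_i$ that depends only on these multisets. Suppose $\varepsilon:=\sum_i|\rho_i|(\max_vz_{i,v}-\min_vz_{i,v})\le1$. Then the summed update satisfies*
$$\Big|\,\mathbb E D'+\eta\lambda\sum_ic_i\rho_i^2\gamma_i\Big|\le14\,\eta\,\varepsilon^2\,\frac{\log V}{V}\sum_i|c_i\rho_i|\,\|\mu_i-\pi_i\|_1, \tag{5}$$
*where, for $\tilde\pi=\mathrm{softmax}(\tau\xi)$ with standard Gaussian $\xi$,*
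$$\lambda=\frac{\mathbb E\,\mathrm{Var}_{a\sim\tilde\pi}(\log\tilde\pi_a)}{\tau^2(V-1)}>0 .$$

The leading term is quadratic in the correlations and the error is cubic. Weakly anticorrelated prefixes therefore obey the same law as weakly correlated ones. At leading order the sampler enters only through $\gamma$, and the target's response is set by the variance of its surprisal, or varentropy.

**The two gaps weight prefixes differently.** The two-level model of Wang, Steeves & Liu (2026) has $k$ tokens at logit $\Lambda>0$ and the rest at zero, sampled by top-$k$. With discarded mass $x$ and $\kappa=1/k+1/(V-k)$, its sharpness gap is $\delta=\kappa\Lambda x^2(1-x)$. Its surprisal gap is $\gamma=\Lambda x$. A confident prefix thus affects itself at order $x^2$ and weakly correlated prefixes at order $x$.

This matters for their gap-weighted baseline. Take one prefix with reward 1 and one with reward 0, equally weighted and equally correlated with the target. The baseline assigns them the advantages $c_1=\delta_0/(\delta_0+\delta_1)$ and $c_0=-\delta_1/(\delta_0+\delta_1)$, so the drift at the two visited prefixes sums to zero. In the leading term of (5), however, the negative contribution offsets only the fraction
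$$\frac{|c_0|\gamma_0}{c_1\gamma_1}=\frac{x_1(1-x_1)}{x_0(1-x_0)}$$
of the positive one. For $x_1=0.01$ and $x_0=0.1$ this is 11%, and expected held-out entropy falls at weak coupling.

## 4 Where the Law Fails

The preceding results assume monotone likelihood ratios, nonnegative or weak correlation, and a scalar kernel. None of the three assumptions can simply be dropped.

**Proposition 3 (Limits of transfer).**

*(a) Likelihood ratios are necessary. Let $P$ be a finite stochastic matrix with positive entries. Assign logit values $x_1>x_2>\cdots$ to its rows and $y_1>y_2>\cdots$ to its columns. Independently across tokens, give a token with source logit $x_r$ the target logit $y_j$ with probability $P_{rj}$. Then $\mathbb E[\delta(z',z)\mid z]\ge0$ for all such values, vocabularies, sources, and sharper samplers if and only if all $2\times2$ minors of $P$ are nonnegative.*

*(b) Symmetric noise can reverse the sign. There are $z$ and symmetric i.i.d. noise $\xi$ such that $\mathbb E\,\delta(z+\xi,z)<0$ for every sharper sampler with $\mu(z)\ne\pi(z)$.*

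*(c) Strong anticorrelation can reverse the sign. For a linear head with $b=0$ and $h'=-h\neq0$, there is a source at which greedy sampling with $c>0$ gives $D'>0$.*

*(d) Only scalar kernels work at every policy. Let $V\ge3$ and $\Pi=I-\mathbf 1\mathbf 1^\top/V$. If a fixed matrix $K$ satisfies $\langle u(z),Kd(z)\rangle\ge0$ for all $z$ under top-2 sampling, then $\Pi K\Pi$ is a multiple of $\Pi$.*

In (b), the target logits are stochastically ordered in the same way as the source logits, so stochastic dominance cannot replace (3). Part (d) shows that no sign law for Shannon entropy covers all networks and all sharper samplers, even at the source itself.

## 5 Held-Out Entropy in Practice

The results suggest two practices. First, log the surprisal gap next to the sharpness gap. At each prefix, $\log\pi_a+H$ is an unbiased estimate of $\gamma$, and computing it requires no knowledge of the sampling mask. Whether it predicts probe entropy better in trained language models remains to be measured.

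Second, do not assume that a baseline which cancels the drift on the batch also cancels it elsewhere. Support renormalization and score centering (Marek & Ryabinin, 2026; Wang, Steeves & Liu, 2026) remove the vector $d$ itself. They therefore remove its effect at every target and for every kernel.

## 6 Related Work

**Entropy dynamics in RLVR.** Cui et al. (2025) and Zhang, Fu et al. (2026) compute the entropy change at a prefix with its own logits, and Wang, Steeves & Liu (2026) sign it under mismatch. Ren & Sutherland (2025) describe fine-tuning through the tangent kernel, and Tomihari (2026) uses that kernel to explain rising confidence on similar inputs. Equation (1) is the sampler average of the spillover expansion in Li (2026, Proposition 2), who measures spillover in language models. Theorems 1 and 2 give a sign to its mismatch part.

**Self-training.** Training on tempered samples has been related to Rényi entropy by Zhang, Bai et al. (2026) and, for general model families, by Goyal & Yadav (2026). Those identities concern the distribution being trained on and an entropy matched to the sampler. Our statements concern Shannon entropy at other prefixes and hold for all sharper or flatter samplers.

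**Total positivity.** The two-token step of our proof is the standard interchange argument for the likelihood-ratio order (Karlin, 1968; Shanthikumar & Yao, 1991). The Helmert basis is Young's basis for the standard representation of the symmetric group. Nonnegativity in Young's basis is the mechanism behind the immanant inequalities of Greene (1992) and Stembridge (1991), and it offers another route to the orthant property for totally positive noise such as the Gaussian. That route uses minors of all sizes and covers all representations. Lemma 2 treats only the standard representation and needs only $2\times2$ minors, which is what makes Proposition 3(a) an equivalence.

## 7 Conclusion

The sign of the mismatch drift passes from an updated prefix to a held-out one whenever both read a common token ranking through independent noise with monotone likelihood ratios. Gaussian heads on nonnegatively correlated features have this structure, and at weak coupling the surprisal gap sets the size of the effect. The analysis covers plain gradient steps at first order. It does not cover Adam, dependence between tokens in a pretrained head, or entropy changes caused by visiting different prefixes.

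## Impact Statement

This work is theoretical. It may help in interpreting entropy measurements during RLVR, and we see no risk particular to it.

## References

Cui, G., Zhang, Y., Chen, J., et al. The entropy mechanism of reinforcement learning for reasoning language models. arXiv:2505.22617, 2025.

Gebelein, H. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.*, 21:364–379, 1941.

Goyal, K. and Yadav, S. When should self-training be reversed? Geometry, entropy, and sampler compensation in generative models. arXiv:2611.41683, 2026.

Greene, C. Proof of a conjecture on immanants of the Jacobi–Trudi matrix. *Linear Algebra Appl.*, 171:65–79, 1992.

Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. In *NeurIPS*, 2018.

Karlin, S. *Total Positivity*. Stanford University Press, 1968.

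Li, R. Where does the entropy go? An entropy ledger for reinforcement learning with verifiable rewards. arXiv:2612.19194, 2026.

Marek, M. and Ryabinin, M. Score centering stabilizes off-policy reinforcement learning. arXiv:2609.20807, 2026.

Ren, Y. and Sutherland, D. J. Learning dynamics of LLM finetuning. In *ICLR*, 2025.

Shanthikumar, J. G. and Yao, D. D. Bivariate characterization of some stochastic order relations. *Adv. Appl. Probab.*, 23:642–659, 1991.

Stembridge, J. R. Immanants of totally positive matrices are nonnegative. *Bull. London Math. Soc.*, 23:422–428, 1991.

Tomihari, A. Learning dynamics in RL post-training for language models. Preprint, 2026.

Wang, Z., Steeves, J., and Liu, C. A sign law for entropy drift under sampler mismatch in RLVR. arXiv:2610.34044, 2026.

Zhang, J., Fu, Z., Shen, J., et al. Entropy polarity in reinforcement fine-tuning: Direction, asymmetry, and control. arXiv:2605.11775, 2026.

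Zhang, R., Bai, R. H., Zheng, H., Jaitly, N., Collobert, R., and Zhang, Y. Embarrassingly simple self-distillation improves code generation. arXiv:2604.01193, 2026.

## Appendix A: Proofs and Examples

### A.1 Proof of Theorem 1

For scores $\phi(z)\in\mathbb R^V$, define the antisymmetric matrix
$$F_{vw}(z)=\pi_v\pi_w(\phi_v-\phi_w),\qquad\text{so that}\qquad (F\mathbf 1)_v=\pi_v(\phi_v-\mathbb E_\pi\phi).$$
We use three choices:

- $\phi=\log\pi$, which gives $F\mathbf 1=u$.
- $\phi=\mu/\pi$ for a sharper sampler, which gives $F\mathbf 1=d$.
- $\phi=-\mu/\pi$ for a flatter sampler, which gives $F\mathbf 1=-d$.

In each case $|F_{vw}|\le1$, and relabeling the tokens relabels $F$. Also $\phi_v\ge\phi_w$ whenever $z_v\ge z_w$, where ties are handled by the symmetry of the sampler. If $z_i\ge z_j\ge z_l$, then $\pi_i\ge\pi_j$ and $\phi_i-\phi_l\ge\phi_j-\phi_l\ge0$. Hence
$$F_{il}(z)\ge F_{jl}(z)\ge0\qquad\text{whenever } z_i\ge z_j\ge z_l. \tag{6}$$

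Call an antisymmetric matrix $B$ *ordered* if $B_{il}\ge B_{jl}\ge0$ for all $i\le j<l$.

**Lemma 1.** *If $B$ is ordered, then $\langle\alpha_j,B\mathbf 1\rangle\ge(j+1)\sum_{i\le j}B_{i,j+1}\ge0$ for $1\le j<V$.*

*Proof.* Let $g=B\mathbf 1$. Antisymmetry gives
$$\sum_{i\le j}g_i=\sum_{i\le j}B_{i,j+1}+\sum_{i\le j}\sum_{l>j+1}B_{il},\qquad g_{j+1}=-\sum_{i\le j}B_{i,j+1}+\sum_{l>j+1}B_{j+1,l}.$$
Therefore
$$\langle\alpha_j,g\rangle=(j+1)\sum_{i\le j}B_{i,j+1}+\sum_{i\le j}\sum_{l>j+1}(B_{il}-B_{j+1,l}),$$
and every term is nonnegative. $\square$

**Lemma 2 (Three-token inequality).** *If $z$ is ranked by $1,\dots,V$, then $\mathbb E F(z)$ is ordered.*

*Proof.* Let $\nu$ be the reference measure in Definition 1.

*Two tokens.* Fix $j<l$ and condition on all other coordinates. Write $F_{jl}(x,y)$ for the value at $z_j=x$, $z_l=y$. Relabeling and antisymmetry give $F_{jl}(y,x)=-F_{jl}(x,y)$. The conditional mean of $F_{jl}$ is therefore
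$$\iint_{x>y}F_{jl}(x,y)\,\big[p_j(x)p_l(y)-p_j(y)p_l(x)\big]\,d\nu(x)\,d\nu(y), \tag{7}$$
which is nonnegative by (3) and (6).

*Three tokens.* Fix $i<j<l$, rename them $1,2,3$, and condition on all other coordinates. For values $y_1,y_2,y_3$, put $a_{rs}=p_r(y_s)$ and $f_{rs}=F_{rs}(y_1,y_2,y_3)$. The measure $\nu^{\otimes3}$ is invariant under permutations, so the conditional mean of $F_{13}-F_{23}$ equals $\frac16\int T\,d\nu^{\otimes 3}$, where
$$T=\sum_{\sigma\in S_3}a_{1\sigma(1)}a_{2\sigma(2)}a_{3\sigma(3)}\big(f_{\sigma(1)\sigma(3)}-f_{\sigma(2)\sigma(3)}\big).$$
Since $T$ is symmetric in the three values, it suffices to prove $T\ge0$ when $y_1\ge y_2\ge y_3$.

In that case (6) gives $f_{12}\ge0$ and $f_{13}\ge f_{23}\ge0$, and (3) makes all $2\times2$ minors of $(a_{rs})$ nonnegative. Define the nonnegative numbers
$$M_{st}=a_{1s}a_{2t}-a_{1t}a_{2s}\ \ (s<t),\qquad X=a_{33}M_{12},\quad Y=a_{32}M_{13},\quad Z=a_{31}M_{23}.$$
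Pairing the permutations that share $\sigma(3)$ gives
$$\begin{aligned}T&=X(f_{13}-f_{23})+Y(f_{12}+f_{23})+Z(f_{13}-f_{12})\\&=X(f_{13}-f_{23})+Yf_{23}+Zf_{13}+(Y-Z)f_{12}.\end{aligned}$$

It remains to show $Y\ge Z$, which is clear if $Z=0$. If $Z>0$, then $a_{31},a_{12},a_{23}>0$. From $a_{11}a_{32}\ge a_{12}a_{31}$ we get $a_{32}>0$, and from $a_{22}a_{33}\ge a_{23}a_{32}$ we get $a_{22}>0$. Expanding the minors verifies the identity
$$a_{22}M_{13}=a_{21}M_{23}+a_{23}M_{12}.$$
Together with $a_{21}a_{32}\ge a_{22}a_{31}$, it yields
$$a_{22}Y\ge a_{32}a_{21}M_{23}\ge a_{22}a_{31}M_{23}=a_{22}Z .$$
Dividing by $a_{22}$ completes the proof. $\square$

*Proof of Theorem 1.* Both $u$ and $d$ have zero sum, and $\|\alpha_j\|^2=j(j+1)$, so independence gives (4). For a sharper sampler, Lemmas 1 and 2 make every factor in (4) nonnegative. For a flatter sampler, apply the same argument to $-d$.

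For strictness, first consider the target with $\phi=\log\pi$. We claim $\mathbb E F_{jl}(z')>0$ for all $j<l$. If $\tau'=0$, this follows from $m'_j>m'_l$. If $\tau'>0$, both factors of the integrand in (7) are strictly positive. Lemma 1 then gives $\langle\alpha_j,\mathbb Eu(z')\rangle>0$ for every $j$.

At the source, $d\ne0$ with positive probability, so some pair $j<l$ has $F_{jl}(z)\ne0$ with positive probability. If $\tau=0$, then $F_{jl}(m)>0$ by (6). If $\tau>0$, the set $\{F_{jl}\ne0\}$ has positive Lebesgue measure and is invariant under swapping $z_j$ and $z_l$. Integrating (7) over the other coordinates then gives $\mathbb EF_{jl}(z)>0$. In either case, Lemma 1 shows that the term of (4) with index $l-1$ is nonzero. $\square$

**Which vectors are ranked.** For a deterministic nonincreasing vector, use counting measure on its values. The right side of (3) then vanishes for $x>y$.

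For $m+\xi$ with log-concave noise density $p$, let $i<j$ and $x\ge y$. The points $x-m_i$ and $y-m_j$ lie between $y-m_i$ and $x-m_j$, and the two pairs have the same sum. Concavity of $\log p$ gives (3).

### A.2 Proof of Theorem 2

(a) Given $z$, we have $z'=\beta z+\tau\xi'$ with $\beta=\Sigma_{12}/\Sigma_{11}\ge0$, $\tau^2=\Sigma_{22}-\beta\Sigma_{12}$, and $\xi'$ standard Gaussian. Order the tokens by decreasing $z_v$. The fixed vector $z$ and the random vector $z'$ are both ranked by this order, so Theorem 1 and (2) give the claim.

(b) With independent standard Gaussian vectors $\zeta,\xi,\xi'$, the pair $(z,z')$ can be represented as
$$m=b+\sqrt{\Sigma_{12}}\,\zeta,\qquad z=m+\sqrt{\Sigma_{11}-\Sigma_{12}}\,\xi,\qquad z'=m+\sqrt{\Sigma_{22}-\Sigma_{12}}\,\xi'.$$
Given $m$, the two vectors are independent and ranked by the order of $m$. Apply Theorem 1 and average over $m$.

For strictness, $z$ has a positive density, so $\mu(z)\ne\pi(z)$ with positive probability. When $\Sigma_{12}>0$, the vector $\beta z$ in (a) and the vector $m$ in (b) almost surely have distinct coordinates. The strict part of Theorem 1 therefore applies on an event of positive probability. $\square$

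### A.3 Proof of Proposition 1

(i) The logits are $m+\tau\xi_i$, where the $\xi_i$ are jointly Gaussian standard vectors with cross-covariances $\langle f_i,f_j\rangle I$. Theorem 1 gives $\Gamma\ge0$.

We use the following form of the inequality of Gebelein (1941). If two jointly Gaussian standard vectors have cross-covariance $rI$ and $g$ is square integrable, then
$$|\mathbb E\langle g(\xi)-\mathbb Eg,\ g(\xi')-\mathbb Eg\rangle|\le|r|\,\mathbb E\|g\|^2 .$$
It holds because the Hermite component of degree $q\ge1$ contributes $r^q$ times its squared norm. Consequently the mean $\hat g$ of $g$ over $n$ of the prefixes satisfies
$$\mathbb E\|\hat g-\mathbb Eg\|\le\sqrt{\varepsilon+1/n}\ \sup\|g\|.$$

We have $\|d\|\le\sqrt2$ and $\|u\|\le\|u\|_1\le2H\le2\log V$. Put $C=2\sqrt2\log V$. Let $\hat d$ be the mean of $d$ over the sources and $\hat u$ the mean of $u$ over the targets. Every source–target kernel value is within $\varepsilon$ of $\rho$, so
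$$|\bar D/(\eta c)+\rho\langle\hat u,\hat d\rangle|\le C\varepsilon .$$
Replacing $\hat u$ and $\hat d$ by their expectations, one at a time, gives
$$\mathbb E|\langle\hat u,\hat d\rangle-\Gamma|\le2C\sqrt{\varepsilon+1/n}.$$
The claim follows from $\varepsilon\le\sqrt\varepsilon$ and $6\sqrt2<9$.

(ii) Since $u$ is bounded and continuous, we may differentiate under the expectation:
$$\frac{d}{dt}\mathbb EH(m+\xi')=-\eta c\,n(t)\,\langle\mathbb Eu(m+\xi'),\mathbb Ed(m+\xi)\rangle .$$
At each time, independent copies of the two logit vectors are ranked by the order of $m(t)$. Theorem 1 makes the inner product nonnegative. $\square$

### A.4 Proof of Proposition 2

For a sharper sampler, $\gamma=\sum_{v<w}F_{vw}(z)(z_v-z_w)$ with $\phi=\mu/\pi$. By (6), each term is nonnegative and is positive when $F_{vw}\ne0$. Hence $\gamma>0$ if $\mu\ne\pi$.

**Lemma 3.** *Let $y\in\mathbb R^V$ have range $R=\max_vy_v-\min_vy_v\le1$, and let $\Pi=I-\mathbf 1\mathbf 1^\top/V$. Then*
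$$\|\mathbb Eu(y+\tau\xi)-\lambda\Pi y\|_\infty\le14R^2\log V/V .$$

*Proof.* We expand $t\mapsto\mathbb Eu(ty+\tau\xi)$ on $[0,1]$. At $t=0$ its coordinates are equal and sum to zero, so it vanishes.

The matrix $\mathbb E\nabla u(\tau\xi)$ commutes with all permutations and annihilates $\mathbf 1$, so it is a multiple of $\Pi$. By Gaussian integration by parts, its trace is $\tau^{-2}\mathbb E\langle u(\tau\xi),\tau\xi\rangle$. Since $\langle u(z),z\rangle=\mathrm{Var}_\pi(\log\pi)$, the multiple is $\lambda$.

For the remainder, let $\pi(t)=\mathrm{softmax}(ty+\tau\xi)$ and let dots denote derivatives in $t$. Put
$$a_v=y_v-\mathbb E_\pi y,\qquad \ell_v=\log\pi_v+H,\qquad s=\mathrm{Var}_\pi(y)\le R^2/4 .$$
Direct differentiation gives
$$\dot\pi_v=\pi_va_v,\qquad \dot a_v=-s,\qquad \dot\ell_v=a_v-\mathbb E_\pi[a\ell],\qquad \ddot\ell_v=-2s-\mathbb E_\pi[a^2\ell].$$
Because $\mathbb E_\pi\ell=0$ and $\ell\le H$, every vector $g$ satisfies $|\mathbb E_\pi[g\ell]|\le H(\max g-\min g)$. Thus $|\dot\ell_v|\le R(1+H)$ and $|\ddot\ell_v|\le R^2(\frac12+H)$. From $u_v=\pi_v\ell_v$ we obtain
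$$|\ddot u_v|=\pi_v\big|(a_v^2-s)\ell_v+2a_v\dot\ell_v+\ddot\ell_v\big|\le R^2\pi_v\big(-\log\pi_v+4H+\tfrac52\big).$$
For $t\in[0,1]$ we have $|\log\pi_v(t)-\log\pi_v(0)|\le1$, so
$$|\ddot u_v|\le eR^2\pi_v(0)\big(-\log\pi_v(0)+4\log V+\tfrac72\big).$$
By symmetry, $\mathbb E\pi_v(0)=1/V$ and $\mathbb E[-\pi_v(0)\log\pi_v(0)]\le\log V/V$. The Taylor remainder is therefore at most $\frac e2R^2(5\log V+\frac72)/V$, which is at most $14R^2\log V/V$ for $V\ge2$. $\square$

*Proof of Proposition 2.* Given all source logits, $z'=y+\tau\xi$ with $y=\sum_j\rho_jz_j$, and the range of $y$ is at most $\varepsilon$. The summed update gives $D'=-\eta\sum_ic_i\rho_i\langle u(z'),d(z_i)\rangle$. By Lemma 3 and $\Pi d=d$, its conditional mean differs from
$$-\eta\lambda\sum_{i,j}c_i\rho_i\rho_j\langle z_j,d(z_i)\rangle$$
by at most the right side of (5).

Given only the multisets, the $z_j$ are independent uniformly random arrangements. Each $\mathbb Ez_j$ is then a multiple of $\mathbf 1$, so the terms with $i\ne j$ have mean zero. In the terms with $i=j$, the value $\langle z_i,d(z_i)\rangle=\gamma_i$ does not depend on the arrangement. $\square$

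### A.5 Proof of Proposition 3

For two tokens, $u(z)=\psi(z_1-z_2)\,(1,-1)$ with $\psi(t)=te^t/(1+e^t)^2$. The function $\psi$ is odd, is positive for $t>0$, and vanishes at infinity. If $z_1>z_2$, a sharper $\mu\ne\pi$ makes $d(z)$ a positive multiple of $(1,-1)$. The expected cross gap then has the sign of $\mathbb E\psi(z'_1-z'_2)$.

(a) If the minors are nonnegative, then given $z$ the target is ranked by the order of $z$, and Theorem 1 applies.

Conversely, take two tokens with source logits $x_r>x_{r'}$ and greedy sampling. Set $y_j-y_{j+1}=1$ and let all other consecutive spacings tend to infinity. Then
$$\mathbb E\psi(z'_1-z'_2)\to\psi(1)\,(P_{rj}P_{r',j+1}-P_{r,j+1}P_{r'j}),$$
so this minor is nonnegative. Hence $P_{rj}/P_{r'j}$ is nonincreasing in $j$ for all $r<r'$, which makes every $2\times2$ minor nonnegative.

(b) Take $z=(10,0)$ and $\xi_v=\pm5.5$ with equal probability. Since $\psi(1)>0.19$ and $\psi(t)\le te^{-t}$ for $t>0$,
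$$\mathbb E\psi(z'_1-z'_2)=\tfrac12\psi(10)+\tfrac14\psi(21)-\tfrac14\psi(1)<0 .$$

(c) Take $z=(0,-L,-L-1)$, so that $z'=-z$. Greedy sampling gives $d(z)=\pi_3\,(e+1,-e,-1)$. As $L\to\infty$, $u(z')\to\psi(1)(0,-1,1)$, and therefore $\delta(z',z)/\pi_3\to(e-1)\psi(1)>0$. Since $\Theta=-\|h\|^2<0$, equation (2) gives $D'>0$ for large $L$.

(d) Fix distinct tokens $i,j,l$. Set $z_i=t$, $z_j=0$, $z_l=-L$, and all other logits to $-2L$. Let $x$ be the mass discarded by top-2 sampling, and let $q=e^t/(1+e^t)$. As $L\to\infty$,
$$u(z)\to\psi(t)(e_i-e_j),\qquad d(z)/x\to qe_i+(1-q)e_j-e_l .$$
Hence $\psi(t)\langle e_i-e_j,K(qe_i+(1-q)e_j-e_l)\rangle\ge0$ for all $t$. Dividing by $\psi(t)$ and letting $t\to0$ from both sides gives
$$\langle e_i-e_j,\ K(e_i+e_j-2e_l)\rangle=0 .$$
As $l$ varies, the vectors $e_i+e_j-2e_l$ span the orthogonal complement of $\mathbf 1$ and $e_i-e_j$. So $\Pi K^\top(e_i-e_j)=\kappa_{ij}(e_i-e_j)$ for some scalar $\kappa_{ij}$. Applying this to $(e_i-e_j)+(e_j-e_l)=e_i-e_l$ gives $\kappa_{ij}=\kappa_{jl}=\kappa_{il}$. All the scalars therefore agree, and $\Pi K\Pi$ is a multiple of $\Pi$. $\square$
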